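# A Logarithmic Smoothness Threshold for Resolvent Methods for Generalized Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Rao and Huang proved strong convergence of a shrinking projection method for a generalized equilibrium problem and a hemi-relatively nonexpansive mapping in every uniformly smooth and uniformly convex Banach space $E$. We study how small any deterministic method can make the equilibrium residual with $N$ resolvent evaluations, when the resolvent parameters are at most $1$ and a solution lies in the unit ball. We give an upper bound in terms of the modulus of smoothness $\rho_E$, and construct spaces in which it is nearly attained. If $\rho_E(\tau)=O(\tau\log^{-\beta}(1/\tau))$ with $0<\beta<1$, the rate is $O(N^{-\beta})$, and this is exact for a renorming of $\ell_2$. The condition $\rho_E(\tau)=O\big(\tau\log^{-1}(1/\tau)(\log\log(1/\tau))^{-\gamma}\big)$ guarantees the Hilbert space rate $O(1/N)$ if $\gamma>2$, and does not if $\gamma<2$. For hemi-relatively nonexpansive mappings, the exact rate in the same renorming of $\ell_2$ is only $\log^{-\beta}N$.

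**Keywords** generalized equilibrium problem; hemi-relatively nonexpansive mapping; modulus of smoothness; complexity lower bound.

**MR(2020) Subject Classification** 47H09; 47J25; 46B03; 90C60

## 1. Introduction

Throughout, $E$ is a real uniformly smooth and uniformly convex Banach space of dimension at least $2$, $J$ is its normalized duality mapping, and $C\subset E$ is nonempty, closed and convex. Given a bifunction $f$ satisfying (A$_1$)–(A$_4$) below and an inverse-strongly monotone mapping $A:C\to E^*$, the generalized equilibrium problem asks for $z\in C$ with

$$g(z,y):=f(z,y)+\langle y-z,Az\rangle\ge 0,\quad\forall y\in C.\tag{1.1}$$

We write $EP$ for its solution set and $T_r$ for its resolvent. Extending Takahashi–Zembayashi [2], Rao–Huang [1] in 2010 considered the scheme

$$\begin{cases}y_n=J^{-1}(a_nJx_n+(1-a_n)JSx_n),\qquad u_n=T_{r_n}y_n,\\ C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_0,\end{cases}\tag{1.2}$$

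where $x_0\in C_0=C$ and $S:C\to C$ is closed and hemi-relatively nonexpansive. They proved that $x_n\to\Pi_{F(S)\cap EP}x_0$ if $F(S)\cap EP\neq\emptyset$, $\liminf a_n(1-a_n)>0$ and $\inf r_n>0$. Their proof uses the uniform continuity of $J$ on bounded sets to show that $\|Ju_n-Jy_n\|/r_n$ and $\|Jx_n-JSx_n\|$ tend to zero. We ask how fast any replacement for (1.2) can reduce these two quantities, and how much smoothness this takes.

The first quantity is an upper bound for $\operatorname{res}(u_n)$, where

$$\operatorname{res}(u)=\inf\{\varepsilon\ge0: g(u,y)\ge-\varepsilon\|y-u\|\ \ \forall y\in C\}.$$

Let $\mathcal R_N(E)$ be the best residual that deterministic methods can guarantee with $N$ evaluations of resolvents $T_r$, $0<r\le1$, when $EP$ meets the unit ball. Put

$$\tau_k=2^{1-2^k},\qquad \omega_k(E)=\frac{\rho_E(\tau_k)}{\tau_k},\qquad \Lambda_\theta(\omega,N)=\frac1N\Big(\sum_{k\ge0,\ 2^k\le N}(2^k\omega_k)^\theta\Big)^{1/\theta}.$$

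Call a sequence $\omega=(\omega_k)$ *admissible* if $\omega_0=1$, $\omega_k/4\le\omega_{k+1}\le\omega_k$ and $\omega_k\to0$. For every admissible $\omega$ and every $\theta\in(\frac12,\frac23]$, we construct a space with

$$\omega_k(E)=O(\omega_k)\quad\text{and}\quad\mathcal R_N(E)\ge2^{-26}\Lambda_\theta(\omega,N).$$

In the other direction, every $E$ satisfies $\mathcal R_N(E)\le960\,\Lambda_{1/2}(\omega(E),N)$. These bounds give the threshold stated in the abstract, leaving the endpoint $\gamma=2$ undecided. We also find the exact order of the second quantity in the constructed spaces.

In Hilbert space the optimal order is $1/N$. Upper bounds are due to Sabach–Shtern [4], Lieder [5] and Kim [6], and Park–Ryu [7] proved the exact lower bound for a fixed resolvent parameter. These upper bounds rest on nonexpansiveness, which $T_r$ may lack in a Banach space. Gonçalves–Melo–Monteiro [8] obtained the same order, up to a logarithm, for Bregman distances whose kernel is strongly convex with Lipschitz gradient. We know of no published estimate of $\mathcal R_N(E)$ for a general modulus of smoothness.

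Our upper bound adapts the recursive regularization of Allen-Zhu [9] and Chen–Luo [10]. Our lower bound uses the resisting oracle of Nemirovsky–Yudin [11] and shift chains like those in [7]. A single chain gives only $1/N$. To get more, we couple many chains so that they must be solved one after another, while every unfinished chain contributes to the residual.

## 2. Preliminaries

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$, the function $w\mapsto\phi(x,J^{-1}w)$ is convex, and

$$\phi(a,c)=\phi(a,b)+\phi(b,c)+2\langle a-b,Jb-Jc\rangle.\tag{2.1}$$

The minimizer of $\phi(\cdot,x)$ on $C$ is written $\Pi_Cx$. A mapping $S:C\to C$ with fixed point set $F(S)\ne\emptyset$ is *hemi-relatively nonexpansive* if $\phi(z,Sx)\le\phi(z,x)$ for $z\in F(S)$ and $x\in C$. It is *relatively nonexpansive* if, in addition, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x\in F(S)$. It is *closed* if its graph is closed. The mapping $A$ is *inverse-strongly monotone* if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$ for some $\alpha>0$. The conditions on $f:C\times C\to\mathbb R$ are:

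- (A$_1$) $f(x,x)=0$;
- (A$_2$) $f(x,y)+f(y,x)\le0$;
- (A$_3$) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;
- (A$_4$) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([1, 3]) *The bifunction $g$ satisfies (A$_1$)–(A$_4$). For $r>0$ and $x\in E$ there is exactly one $u=T_rx\in C$ with*
$$g(u,y)+r^{-1}\langle y-u,Ju-Jx\rangle\ge0,\quad\forall y\in C.$$
*Moreover, $\phi(z,T_rx)\le\phi(z,x)$ for $z\in EP$. If $g=0$, then $T_r=\Pi_C$.*

An *$N$-step method* is a deterministic rule that knows $E$, $C$ and $N$. It chooses $N$ pairs $(r,x)\in(0,1]\times E$ in turn, receives $T_rx$ for each, and returns a point $u\in C$. Each choice may depend arbitrarily on earlier answers. We define $\mathcal R_N(E)$ as the infimum of those $\varepsilon$ such that, for every $C$, some $N$-step method achieves $\operatorname{res}(u)\le\varepsilon$ on all problems (1.1) with a solution of norm at most $1$. A bound on $r$ is needed, because $\operatorname{res}(T_r0)\to0$ as $r\to\infty$.

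We define $\mathcal S_N(E)$ in the same way for hemi-relatively nonexpansive mappings $S:C\to C$ with a fixed point of norm at most $1$. Here the method evaluates $S$ at $N$ points of $C$, and its error is $\|Ju-JSu\|$.

The radius $1$ is only a normalization. Replacing $C,g,S$ by $C/R$, $R^{-2}g(R\,\cdot,R\,\cdot)$ and $R^{-1}S(R\,\cdot)$ divides solutions and both errors by $R$, and preserves the resolvent parameters.

The modulus of smoothness is
$$\rho_E(t)=\sup\{\tfrac12(\|x+h\|+\|x-h\|)-1:\|x\|=1,\ \|h\|=t\}.$$
The function $\bar\rho(t)=\rho_E(t)/t$ is nondecreasing, is at most $1$, and tends to $0$ as $t\to0$. Since $\rho_E(t)\ge\sqrt{1+t^2}-1$ (see [12, Section 1.e]), we have $\bar\rho(t)\ge t/3$ for $t\le1$. Expanding $(\|x\pm h\|-\|x\|)^2\le\|h\|^2$ gives, for any norm,

$$\|x+h\|^2+\|x-h\|^2-2\|x\|^2\le2\|h\|^2+2\|x\|\big(\|x+h\|+\|x-h\|-2\|x\|\big).\tag{2.2}$$

**Lemma 2.2** *If $\|x\|\le3$ and $\phi(x,y)\le4\tau_k^3$, then $\|Jx-Jy\|\le15\,\omega_k(E)$.*

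**Proof** Let $t=\tau_k$ and $\|h\|=t^2$. The left side of (2.2) equals $\phi(x+h,x)+\phi(x-h,x)$. The last term of (2.2) vanishes if $x=0$, and otherwise is at most $4\|x\|t^2\bar\rho(t^2/\|x\|)$. Treating $\|x\|\ge t$ and $\|x\|<t$ separately, we see that this is at most $12t^2\bar\rho(t)$. By (2.1) and $\phi(x+h,y)\ge0$,
$$2\langle h,Jy-Jx\rangle\le\phi(x,y)+\phi(x+h,x)\le4t^3+2t^4+12t^2\bar\rho(t).$$
Hence $\|Jx-Jy\|\le3t+6\bar\rho(t)\le15\bar\rho(t)$. □

We now construct the spaces for the lower bounds. Fix an admissible $\omega$ and $\theta\in(\frac12,\frac23]$. Put $s=\theta/(1-\theta)\in(1,2]$ and $p=s/(s-1)\ge2$. For $k\ge0$ and $2^k\le j<2^{k+1}$, define

$$\delta_k=(\omega_k^s-\omega_{k+1}^s+4^{-ks})^{1/s},\qquad\sigma_j=2^{-k/s}\delta_k,\qquad\kappa_j=2^{5j+20k^2}.$$

For such $j$, since $\omega_k\ge4^{-k}$,

$$8^{-k}\le\sigma_j\le2,\qquad 32^j\le\kappa_j\le2^{28j},\qquad\omega_k^s\le\sum_{l\ge k}\delta_l^s=\sum_{i\ge2^k}\sigma_i^s\le3\omega_k^s.\tag{2.3}$$

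Write $|\cdot|$ for the norm of $\ell_2$. Let $X$ consist of the sequences $x=(x_0,x_1,\dots)$ with $x_0\in\mathbb R$, $x_j\in\ell_2$ for $j\ge1$, and $|x|_p=(\sum_{j\ge0}|x_j|^p)^{1/p}<\infty$. We call $x_j$ the $j$th *block*. Put

$$[x]=|x|_p+\sum_{j\ge1}\sigma_j|x_j|,\qquad Q(x)=\sum_{j\ge1}\kappa_j|x_j|^2,$$
$$\|x\|^2=\inf\{[a]^2+Q(b):x=a+b,\ b_0=0\}.$$

**Lemma 2.3** *Let $E_{\omega,\theta}=(X,\|\cdot\|)$.*

*(1) We have $2^{-1/2}|x|_p\le\|x\|\le4|x|_p$. The space is uniformly convex and uniformly smooth, and $\omega_k(E_{\omega,\theta})\le L_\theta\,\omega_k$ with $L_\theta$ depending only on $\theta$.*

*(2) Let*
$$C^{(n)}=\{u:u_0=1,\ \ \kappa_j|u_j|\le\sigma_j\ (1\le j\le n),\ \ u_j=0\ (j>n)\}.$$
*For $u,u'\in C^{(n)}$ we have $\|u\|\le2$, $Ju=(1,\kappa_1u_1,\kappa_2u_2,\dots)$ and $\phi(u,u')=Q(u-u')$.*

**Proof** (1) Hölder's inequality and (2.3) give $|x|_p\le[x]\le4|x|_p$. Also $|b|_p^2\le Q(b)$ when $b_0=0$. The norm estimates follow.

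The space $(X,|\cdot|_p)$ embeds isometrically in $L_p$. So it is uniformly convex, and its modulus of smoothness is at most $c_pt^2$ [12]. The norm $[\cdot]$ is also uniformly convex. Indeed, if $[x^i]=[y^i]=1$ and $[x^i+y^i]\to2$, then $|x^i|_p+|y^i|_p-|x^i+y^i|_p\to0$. Thus $x^i/|x^i|_p-y^i/|y^i|_p\to0$, and normalizing in $[\cdot]$ gives $x^i-y^i\to0$. Now $E_{\omega,\theta}$ is a quotient of the $\ell_2$-sum of $(X,[\cdot])$ and a Hilbert space. Hence it is uniformly convex, and the infimum defining its norm is attained.

Let $\|x\|=1$, with optimal decomposition $x=a+b$, and let $\|h\|=\tau$. Write $h=h'+h''$, where $h''$ consists of the blocks $1\le j<2^k$. Using $x\pm h=(a\pm h')+(b\pm h'')$ and (2.2), we get
$$\|x+h\|^2+\|x-h\|^2-2\le2Q(h'')+2[h']^2+2[a]\big([a+h']+[a-h']-2[a]\big).$$
Here $Q(h'')\le2^{28\cdot2^k}|h|_p^2$ and $[a]\le\min\{1,4|a|_p\}$. If $a\neq0$, the last parenthesis is at most $2c_p|h|_p^2/|a|_p+6\omega_k|h|_p$. Since $t-1\le(t^2-1)/2$, it follows that
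$$\bar\rho(\tau)\le c_p'\big(\omega_k+2^{28\cdot2^k}\tau\big).$$
For $\tau=\tau_{k+5}$, the second summand is $2^{1-4\cdot2^k}\le4^{-k}\le\omega_k$. So $\omega_{k+5}(E_{\omega,\theta})\le2\cdot4^5c_p'\,\omega_{k+5}$. The first five indices are covered by $\bar\rho\le1$. Uniform smoothness follows from $\omega_k\to0$.

(2) Put $w=(1,\kappa_1u_1,\kappa_2u_2,\dots)$. Then $\langle a,w\rangle\le[a]$, and $\langle b,w\rangle\le\sqrt{Q(b)Q(u)}$ if $b_0=0$. Hence $\|w\|^2\le1+Q(u)$. Taking $a=(1,0,0,\dots)$ gives $\|u\|^2\le1+Q(u)$. Since $\langle u,w\rangle=1+Q(u)$, both inequalities are equalities and $w=Ju$. The formula for $\phi$ follows, and $Q(u)\le4\sum_j32^{-j}<1$. □

## 3. The main results

**Theorem 3.1** *Let $\omega$ be admissible, $\theta\in(\frac12,\frac23]$ and $E=E_{\omega,\theta}$. Then*
$$\mathcal R_N(E)\ge2^{-26}\Lambda_\theta(\omega,N),\quad\forall N\ge1.$$
*The bound already holds for problems with $f=0$ and $C$ bounded, where the inverse-strong monotonicity constant of $A$ may depend on $N$. For $\theta=\frac23$, the space $E$ is isomorphic to $\ell_2$.*

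**Proof** The last assertion is Lemma 2.3(1) with $p=2$. Fix $N$. A number $M>0$ and an integer $n$, both independent of the method, will be chosen in Step 6. Let $C=C^{(n)}$ and $f=0$. For $1\le j\le n$, put

$$d_j=\lceil M\sigma_j^\theta\rceil,\quad m_j=4d_j,\quad\lambda_j=\frac{\sigma_j}{16\sqrt{m_j}},\quad\pi_j=\frac{\lambda_j^2}{\kappa_j},\quad W_j=\frac{\pi_j}{d_j^2}=\frac{\sigma_j^2}{1024\,\kappa_jd_j^3}.$$

We have

$$W_{j+1}\le W_j/32.\tag{3.1}$$

Indeed, equality holds unless $j+1=2^k$ with $k\ge1$. In that case (2.3) bounds both $\sigma_{j+1}/\sigma_j$ and $d_j/d_{j+1}$ by $2\cdot8^k$, while $\kappa_{j+1}/\kappa_j=32\cdot2^{20(2k-1)}\ge32(2\cdot8^k)^5$.

*Step 1. Coupled chains.* Let $D=\sum_{j\le n}d_j$, and fix $q\in(0,1)$ with $q^{4D}\ge3/4$. A *frame* is a choice, for each $j\le n$, of an orthonormal family
$$e_{j\nu i}\in\ell_2\qquad(-1\le\nu\le D,\ \ 1\le i\le m_j).$$
The *date* of $e_{j\nu i}$ is the integer $\nu d_j+i$. For $x\in H=(\ell_2)^n$, write $x_{j\nu i}=\langle x_j,e_{j\nu i}\rangle$.

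Let $\chi(t)=\max\{0,\min\{t,1,3-t\}\}$. This function vanishes outside $(0,3)$, equals $1$ on $[1,2]$, and satisfies

$$\sum_{\nu\in\mathbb Z}\chi(t-\nu)^2\le2,\qquad\sum_{\nu\in\mathbb Z}\big(\chi(t-\nu)-\chi(t'-\nu)\big)^2\le2(t-t')^2.\tag{3.2}$$

Starting from $\xi_1=0$, define functions of $x$ recursively by

$$a_{j\nu}=\chi(\xi_j/d_j-\nu),\qquad b_j=\max_\nu\min\{a_{j\nu},2x_{j\nu m_j}^+\},\qquad\xi_{j+1}=\xi_j+d_jb_j,$$

where $t^+=\max\{t,0\}$. Then $0\le b_j\le1$ and $0\le\xi_j\le D$. Define $P:H\to H$ by

$$(Px)_j=q\sum_\nu\Big(a_{j\nu}e_{j\nu1}+\sum_{i<m_j}x_{j\nu i}^+\,e_{j,\nu,i+1}\Big).$$

Informally, $b_j$ records whether a chain in block $j$ has been completed. The number $\xi_j$ is a clock that selects the active chains of block $j$.

*Step 2. The mapping $P$ is a $q$-contraction for the norm $|x|_\pi^2=\sum_j\pi_j|x_j|^2$.* Let $\Delta$ denote the difference of values at two points of $H$. Put $X_j=|\Delta\xi_j|$ and $Y_j=d_j(\sum_\nu|\Delta x_{j\nu m_j}|^2)^{1/2}$. Then $X_1=0$ and
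$$X_{j+1}\le X_j+\max\{X_j,2Y_j\},\qquad\text{so}\qquad X_{j+1}^2\le8(X_j^2+Y_j^2).$$
By (3.1), $\sum_{j\le n}W_jX_j^2\le\frac14\sum_{j\le n}W_j(X_j^2+Y_j^2)$. Hence $3\sum W_jX_j^2\le\sum W_jY_j^2$. By (3.2) and Bessel's inequality,
$$|\Delta Px|_\pi^2\le q^2\Big(|\Delta x|_\pi^2+\sum_{j\le n}W_j(2X_j^2-Y_j^2)\Big)\le q^2|\Delta x|_\pi^2.$$

*Step 3. The mapping $A$.* For $u\in C$, put $y_j=\kappa_ju_j/\lambda_j$. This identifies $C$ with the product of the balls $|y_j|\le16\sqrt{m_j}$, and $(Ju)_j=\lambda_jy_j$. By Step 2, there is a unique $x=x(u)\in H$ with $x+Px=y$. Define
$$(Au)_j=\lambda_j(x-Px)_j\quad(1\le j\le n),$$
with all other blocks zero. For two points of $C$,
$$\langle\Delta u,\Delta Au\rangle=|\Delta x|_\pi^2-|\Delta Px|_\pi^2\ge(1-q^2)|\Delta x|_\pi^2.$$
Only finitely many blocks occur, so $\|\Delta Au\|$ is at most a constant times $|\Delta x|_\pi$. Thus $A$ is inverse-strongly monotone.

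The fixed point $x^*$ of $P$ satisfies $x_j^*=\sum_{\nu,i}q^ia_{j\nu}(x^*)e_{j\nu i}$, so $|x_j^*|^2\le2m_j$. Therefore $y=2x^*$ corresponds to a point $z\in C$ with $Az=0$. In particular, $z\in EP$ and $\|z\|\le2$.

*Step 4. Unfinished blocks force a large residual.* Let $u\in C$, $x=x(u)$ and $I=\{j\le n:b_j(x)<1\}$. We claim that

$$\operatorname{res}(u)\ge2^{-12}\Big(\sum_{j\in I}(\sigma_j/d_j)^s\Big)^{1/s}.\tag{3.3}$$

Take $j\in I$ and $\nu=\lfloor\xi_j/d_j\rfloor-1$. Then $a_{j\nu}=1$, so $x_{j\nu m_j}<1/2$. Put $G=x_j-(Px)_j$ and $G_i=\langle G,e_{j\nu i}\rangle$. We have $x_{j\nu1}=q+G_1$ and $x_{j,\nu,i+1}\ge qx_{j\nu i}+G_{i+1}$. Hence
$$\tfrac12>q^{m_j}-\sum_i|G_i|\ge\tfrac34-\sqrt{m_j}\,|G|,$$
and $|G|\ge1/(4\sqrt{m_j})$. By (3.2), we also have $\langle y_j,G\rangle=|x_j|^2-|(Px)_j|^2\ge-2$.

The point $y_j'=-16\sqrt{m_j}\,G/|G|$ belongs to the $j$th ball. It satisfies $\langle y_j-y_j',G\rangle\ge2$ and $|y_j-y_j'|\le32\sqrt{m_j}$. So the unit vector $h_j$ in the direction of $y_j'-y_j$ satisfies
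$$\langle h_j,(Au)_j\rangle\le-\frac{\lambda_j}{16\sqrt{m_j}}=-\frac{\sigma_j}{1024\,d_j}.$$
Let $h\in E$ have blocks $c_jh_j$ for $j\in I$ and zero elsewhere, where $c_j\ge0$ and $\sum c_j^p\le1$. Then $\|h\|\le4$, and $u+th\in C$ for small $t>0$. Thus $4\operatorname{res}(u)\ge2^{-10}\sum_{j\in I}c_j\sigma_j/d_j$. Maximizing over $(c_j)$ proves (3.3).

*Step 5. The clock is bounded by the number of evaluations.* For an integer $t\ge1$, call $w\in E^*$ *$t$-blind* if $w_j\perp e_{j\nu i}$ whenever the date of $e_{j\nu i}$ is at least $t$. Suppose that $w$ is $t$-blind, $0\le r\le1$, and $u\in C$ satisfies

$$\langle u'-u,\ rAu+Ju-w\rangle\ge0,\quad\forall u'\in C.\tag{3.4}$$

For $r>0$ this means $u=T_rJ^{-1}w$. With $x=x(u)$, we claim:

(i) $\xi_j(x)\le t-1$ for all $j\le n+1$.

(ii) $Au$ is unchanged on passing to any other frame that has the same vectors of date at most $t$ and for which $w$ is also $t$-blind.

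Indeed, since $C$ is a product of balls, (3.4) gives numbers $\eta_j\ge0$ with

$$(1+\eta_j+r)x_j+(1+\eta_j-r)(Px)_j=w_j/\lambda_j.\tag{3.5}$$

All frame coordinates of $Px$ are nonnegative. As $r\le1$, it follows that $x_{j\nu i}\le0$ whenever the date is at least $t$.

We prove (i) by induction on $j$, starting from $\xi_1=0$. If $b_j=0$, then $\xi_{j+1}=\xi_j$. If $b_j>0$, then some $\nu$ has $a_{j\nu}>0$ and $x_{j\nu m_j}>0$. The first inequality gives $\xi_j<(\nu+3)d_j$, and the second gives $(\nu+4)d_j\le t-1$. So $\xi_{j+1}\le\xi_j+d_j<t-1$.

For (ii), note that $a_{j\nu}>0$ implies $\nu d_j<\xi_j\le t-1$. Together with the sign information above, this shows that $(Px)_j$ is a combination of vectors of date at most $t$. By (3.5), $x_j$ is orthogonal to the vectors of date greater than $t$ in both frames. Hence $x$ has the same coordinates in both frames, and $Px$ is the same. So $x(u)$ and $Au$ are the same.

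Now fix an $N$-step method and start with any frame. For $t=1,\dots,N+1$, do the following.

- If $t\le N$, let $(r,J^{-1}w^t)$ be the method's $t$th query for the current frame. If $t=N+1$, let $u$ be its output and put $w^t=Ju$.
- Keep the frame vectors of date less than $t$. In each block $j$, replace the others by orthonormal vectors orthogonal to the kept vectors and to $w^1_j,\dots,w_j^t$.

After this change, $w^{t'}$ is $t'$-blind for every $t'\le t$. By (ii) and uniqueness in Lemma 2.1, the change preserves the first $t-1$ answers. So for the final frame the method makes exactly these queries and returns $u$. Since (3.4) holds with $r=0$ and $w=Ju$, claim (i) with $t=N+1$ gives

$$\sum_{j\le n,\ j\notin I}d_j\le\xi_{n+1}\le N.\tag{3.6}$$

*Step 6. Choice of $M$ and $n$.* For all $j\ge1$ put $\zeta_j=M\sigma_j^\theta$, so that $\zeta_j^{s+1}=M^{s+1}\sigma_j^s$. The sum $\sum_{j\ge1}\min\{\zeta_j,\zeta_j^{s+1}\}$ is finite, is continuous in $M$, and increases from $0$ to $\infty$. Choose $M$ so that it equals $16N$. Then choose $n$ so that its first $n$ terms add up to at least $8N$. We have
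$$\tfrac14\min\{\zeta_j,\zeta_j^{s+1}\}\le\frac{\zeta_j^{s+1}}{\lceil\zeta_j\rceil^s}=M^{s+1}(\sigma_j/d_j)^s\le d_j.$$
By (3.6), $M^{s+1}\sum_{j\in I}(\sigma_j/d_j)^s\ge2N-N=N$. So (3.3) gives

$$\operatorname{res}(u)\ge2^{-12}N^{-1}(N/M)^{1/\theta}.\tag{3.7}$$

Finally, let $\mathcal L=\{l\ge0:\zeta_{2^l}\ge1\}$. Since $\theta/s=1-\theta$, the choice of $M$ implies
$$M\sum_{l\in\mathcal L}(2^l\delta_l)^\theta\le16N,\qquad M^{s+1}\sum_{l\notin\mathcal L}\delta_l^s\le16N.$$
By (2.3) and subadditivity of $t\mapsto t^{\theta/s}$,
$$\omega_k^\theta\le\sum_{l\in\mathcal L,\ l\ge k}\delta_l^\theta+\frac{(16N)^{1-\theta}}M.$$
Multiply by $2^{k\theta}$, sum over $2^k\le N$, and use $\sum_{k\le l}2^{k\theta}\le4\cdot2^{l\theta}$. This gives
$$\sum_{2^k\le N}(2^k\omega_k)^\theta\le\frac{64N}M+\frac{16N}M=\frac{80N}M.$$
With (3.7), we obtain $\operatorname{res}(u)\ge2^{-12}80^{-2}\Lambda_\theta(\omega,N)\ge2^{-25}\Lambda_\theta(\omega,N)$. Rescaling with $R=2$ puts the solution in the unit ball and proves the theorem. □

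**Theorem 3.2** *Every uniformly smooth and uniformly convex space $E$ of dimension at least $2$ satisfies*
$$\mathcal R_N(E)\le960\,\Lambda_{1/2}(\omega(E),N),\quad\forall N\ge1.$$
*The method attaining this bound uses only $T_1$.*

**Proof** For $u\in C$, let
$$Bu=\{v\in E^*:g(u,y)\ge\langle y-u,v\rangle\ \ \forall y\in C\}.$$
By (A$_2$), $B$ is monotone. Its zero set is $EP$, and $u=T_rx$ if and only if $(Jx-Ju)/r\in Bu$. Also $\operatorname{res}(u)\le\|v\|$ for every $v\in Bu$.

Firstly, we define the method. Write $\omega_k=\omega_k(E)$ and $K=\lfloor\log_2N\rfloor$, and put
$$\Sigma=\sum_{k\le K}\sqrt{2^k\omega_k},\qquad\mu_k=\frac{8\Sigma}N\sqrt{\frac{2^k}{\omega_k}},\qquad M_k=\sum_{0\le i\le k}\mu_i,\qquad M_{-1}=0.$$
Let $l$ be the first index with $\mu_l>1/4$. Since $\mu_K\ge8\cdot2^K/N>4$, we have $l\le K$. Since $\mu_{k+1}\ge\sqrt2\mu_k$, we have $M_{l-1}<1$. Start from any $c_0$ with $\|c_0\|\le1$, and let $U_{-1}=T_1$. For $0\le k<l$, put

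$$U_kx=T_1J^{-1}\Big((1-M_k)Jx+\sum_{i\le k}\mu_iJc_i\Big),\qquad c_{k+1}=U_k^{\,n_k}c_k,\qquad n_k=\Big\lceil\frac{3\cdot2^k}{\mu_k}\Big\rceil.\tag{3.8}$$

The output is $u=U_{l-1}c_l$. As $\sum_{k<l}n_k\le\sum_{k<l}4\cdot2^k/\mu_k<N/2$, at most $N$ evaluations are used.

Secondly, we estimate the progress of each stage. Let $z_{-1}\in EP$ have norm at most $1$, and let $B_{-1}=B$. For $0\le k<l$, the operator $B_k=B+\sum_{i\le k}\mu_i(J-Jc_i)$ has the zero
$$z_k=T_{1/M_k}J^{-1}\Big(M_k^{-1}\sum_{i\le k}\mu_iJc_i\Big).$$
These points are used only in the analysis. If $x'=U_kx$, then $(1-M_k)(Jx-Jx')\in B_kx'$. Monotonicity of $B$ gives
$$(1-M_k)\langle x'-z_k,Jx-Jx'\rangle\ge M_k\langle x'-z_k,Jx'-Jz_k\rangle.$$
By (2.1), $(1-M_k)\big(\phi(z_k,x)-\phi(z_k,x')\big)\ge M_k\phi(z_k,x')$. That is,

$$\phi(z_k,U_kx)\le(1-M_k)\phi(z_k,x)\qquad(x\in E,\ -1\le k<l).\tag{3.9}$$

Put $\varepsilon_k=\phi(z_{k-1},c_k)$, so that $\varepsilon_0\le4$. We have $\mu_k(Jc_k-Jz_k)\in B_{k-1}z_k$ and $0\in B_{k-1}z_{k-1}$. Monotonicity and (2.1) therefore give $\phi(z_k,c_k)\le\varepsilon_k$. By (3.9), $\varepsilon_{k+1}\le e^{-\mu_kn_k}\varepsilon_k\le8^{-2^k}\varepsilon_k$. Thus
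$$\varepsilon_k\le4\tau_k^3\qquad(0\le k\le l).$$

Next, we show that $c_i$ and all later iterates belong to $V_i=\{x:\phi(z_{i-1},x)\le\varepsilon_i\}$, for $0\le i\le l$. The set $JV_i$ is convex, and $U_{i-1}V_i\subset V_i$ by (3.9). For $k\ge i$, we can write $U_kx=U_{i-1}\tilde x$, where $J\tilde x$ is a convex combination of $Jx,Jc_i,\dots,Jc_k$. The assertion follows by induction.

By Lemma 2.1, every $z_k$ then lies in $V_0$, so $\|z_k\|\le3$. Lemma 2.2 now shows that $JV_i$ has diameter at most $30\omega_i$.

Finally, $Bu$ contains
$$v=(1-M_{l-1})(Jc_l-Ju)+\sum_{i<l}\mu_i(Jc_i-Ju).$$
Since $\mu_l>1/4$,
$$\|v\|\le30\omega_l+30\sum_{i<l}\mu_i\omega_i\le120\sum_{i\le l}\mu_i\omega_i\le\frac{960\,\Sigma^2}N.\qquad\square$$

**Theorem 3.3** *Let $N\ge16$ and $k=\lfloor\log_2\log_2N\rfloor$. For $E$ as in Theorem 3.2 and $\omega,\theta$ as in Theorem 3.1,*
$$\mathcal S_N(E)\le30\,\omega_{k-2}(E),\qquad\mathcal S_N(E_{\omega,\theta})\ge\omega_k/64.$$
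*The lower bound already holds for Lipschitz continuous relatively nonexpansive mappings.*

**Proof** For the upper bound we use the iteration of Matsushita–Takahashi [13]:
$$x_1=\Pi_C0,\qquad Jy_t=\tfrac12(Jx_t+JSx_t),\qquad x_{t+1}=\Pi_Cy_t.$$
Let $z\in F(S)$ with $\|z\|\le1$. By (2.1),
$$\phi(y_t,x_t)+\phi(y_t,Sx_t)=\phi(z,x_t)+\phi(z,Sx_t)-2\phi(z,y_t)\le2\phi(z,x_t)-2\phi(z,x_{t+1}).$$
Also $\phi(z,y_t)\le\phi(z,x_1)\le1$, so $\|y_t\|\le2$. For some $t\le N$ the left side is at most $2/N\le4\tau_{k-2}^3$. Lemma 2.2 gives $\|Jx_t-JSx_t\|\le30\omega_{k-2}(E)$, so it suffices to return the best iterate.

For the lower bound, use (2.3) to choose $n$ such that $I=\{2^{k+1},\dots,n\}$ satisfies $(\sum_{j\in I}\sigma_j^s)^{1/s}\ge\omega_{k+1}/2$. Let $C=C^{(n)}$ and $\varepsilon=\sigma_1/(\kappa_1\sqrt{N+1})$. Regard the method's output as one more query, and answer repeated queries consistently.

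At the $t$th distinct query $x^t$, choose a unit vector $e_t\in\ell_2$ orthogonal to $x_1^t,e_1,\dots,e_{t-1}$. Answer with the point $v^t\in C$ defined as follows:

- $v_1^t$ is the metric projection of $x_1^t+\varepsilon e_t$ onto the ball of radius $\sigma_1/\kappa_1$ about $0$;
- for $j\in I$, $v_j^t$ satisfies $|v_j^t|\le\sigma_j/\kappa_j\le|v_j^t-x_j^t|$;
- $v_0^t=1$, and the remaining blocks are zero.

By Lemma 2.3,
$$\|Jx^t-Jv^t\|\ge\tfrac14\Big(\sum_{j\in I}\sigma_j^s\Big)^{1/s}\ge\omega_k/32.$$

At the end, put $z=(1,\varepsilon\sum_te_t,0,\dots)\in C$. Then $|v_1^t-z_1|^2\le|x_1^t-z_1|^2-\varepsilon^2$. Since $2^{2^{k+1}}>N$, $\sigma_1\ge1$ and $\kappa_1=32$,
$$\phi(z,x^t)-\phi(z,v^t)\ge\kappa_1\varepsilon^2-\sum_{j\in I}\frac{\sigma_j^2}{\kappa_j}\ge\frac1{32(N+1)}-\frac8{N^5}>0.$$
Define
$$Sx=z+\sum_t\big(1-\|x-x^t\|/\eta\big)^+(v^t-z),\quad x\in C.$$
For small $\eta>0$, the balls of radius $\eta$ about the $x^t$ are disjoint. Then $S$ is a Lipschitz self-mapping of $C$ with $Sx^t=v^t$, and $\phi(z,Sx)=Q(Sx-z)\le\phi(z,v^t)$ on the $t$th ball. After decreasing $\eta$, the difference $\phi(z,x)-\phi(z,Sx)$ has a positive lower bound on these balls. So does $\|x-Sx\|$, because $\phi(z,\cdot)$ is Lipschitz on $C$. Elsewhere $Sx=z$.

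Thus $F(S)=\{z\}$, and every sequence in $C$ along which $x-Sx\to0$ converges to $z$. So $S$ is relatively nonexpansive. Rescaling with $R=2$ finishes the proof. □

**Corollary 3.4** *Among uniformly smooth and uniformly convex spaces of dimension at least $2$, the following hold.*

*(1) Let $0<\beta\le2$ and $\beta\ne1$. If $\rho_E(\tau)=O(\tau\log^{-\beta}(1/\tau))$ as $\tau\to0$, then*
$$\mathcal R_N(E)=O(N^{-\min\{\beta,1\}}),\qquad\mathcal S_N(E)=O(\log^{-\beta}N).$$
*For one renorming of $\ell_2$ satisfying the hypothesis, both orders are exact.*

*(2) Let $\gamma\ge0$ and suppose that, as $\tau\to0$,*

$$\rho_E(\tau)=O\Big(\frac{\tau}{\log(1/\tau)\,(\log\log(1/\tau))^\gamma}\Big).\tag{3.10}$$

*If $\gamma>2$, then $\mathcal R_N(E)=O(1/N)$. If $\gamma<2$, then $\mathcal R_N(E)=O(N^{-1}\log^{2-\gamma}N)$. In the latter case, for every $\eta>0$ some space satisfying (3.10) has $\mathcal R_N(E)\ge N^{-1}\log^{2-\gamma-\eta}N$ for all large $N$.*

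**Proof** The function $\bar\rho$ is nondecreasing, and $\log(1/\tau)$ is comparable to $2^k$ on $[\tau_{k+1},\tau_k]$ for $k\ge1$. So the two hypotheses are equivalent to $\omega_k(E)=O(2^{-\beta k})$ and $\omega_k(E)=O(2^{-k}k^{-\gamma})$, respectively. Theorems 3.2 and 3.3 give the upper bounds.

For the lower bounds in (1), apply Theorems 3.1 and 3.3 with $\omega_k=2^{-\beta k}$ and $\theta=2/3$. For (2), take $\omega_k=2^{-k}(1+k/3)^{-\gamma}$, which is admissible for $0\le\gamma<2$. Then $N\Lambda_\theta(\omega,N)$ is at least a constant times $\log^{1/\theta-\gamma}N$. It remains to choose $\theta\in(\frac12,\frac23]$ with $1/\theta>2-\eta$. □

**Remark 1** The rate in Theorem 3.2 can be combined with the conclusion of [1, Theorem 3.1]. Under the hypotheses stated after (1.2), let $u_n$ instead be the output of the method (3.8) with $c_0=y_n$ and $N=2^n$. Convexity and Lemma 2.1 give $\phi(z,u_n)\le\phi(z,y_n)$ for $z\in EP$. This is the only property of the resolvent step used in [1] to show that $x_n$ and $u_n$ converge to a common point $\bar x\in F(S)$.

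The parameters in (3.8) do not depend on the radius, and $\{y_n\}$ is bounded. By rescaling,
$$\operatorname{res}(u_n)=O\big(\Lambda_{1/2}(\omega(E),2^n)\big),$$
after fewer than $2^{n+1}$ resolvent evaluations in total. This tends to zero because $\omega_k(E)\to0$. Conditions (A$_2$) and (A$_4$) then give $g(y,\bar x)\le0$ for all $y\in C$, which is (3.13) of [1]. The rest of that proof yields $\bar x=\Pi_{F(S)\cap EP}x_0$.

**Remark 2** When $E$ is a Hilbert space, Theorem 3.2 recovers the order $1/N$ of [4–6], with a larger constant. The same order holds whenever $\rho_E$ is of power type, for instance in $L_p$ with $1<p<\infty$. Our arguments do not decide whether (3.10) with $\gamma=2$ guarantees this order, or whether $\eta$ can be removed from Corollary 3.4(2).
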